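# A Short Convergence Proof for Two-Parameter Regularized Gauss-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kangro and Vaarmann proved a local convergence theorem for damped, iteratively regularized Gauss-Newton methods with an approximate inverse, applied to an equation $F(x)=0$ in Hilbert spaces. Their theorem assumes exact data, bounded first and second derivatives, a source representation of the solution with a small element $v$, a prescribed geometric sequence of regularization parameters, and a combined damping and inversion error of at most $\|v\|$. We give a short proof that uses no inverse operator and rests on the expansion of one square. Under the same assumptions, this expansion also shows that their separate Lipschitz condition on $F'^*F'$ can be dropped, together with its contribution to the convergence factor.

**Key words:** nonlinear least squares, ill-posed problems, iterative regularization, Gauss-Newton type methods, approximate inverse.

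## 1 Introduction

Fitting a nonlinear model to observations often requires solving an equation

$$F(x)=0, \tag{1.1}$$

or minimizing $\frac12\|F(x)\|^2$, where $F$ acts between Hilbert spaces $H_1$ and $H_2$. In inverse problems the range of $F'(x)$ need not be closed, and the Gauss-Newton step must then be regularized.

The iteratively regularized Gauss-Newton method is due to Bakushinskii [1]. Its convergence under source conditions is studied further in, e.g., [2, 3]. In computations the step is often damped and the linear equations are solved inexactly. Approximate variants are treated by Vaarmann [8], by Kangro and Vaarmann [6], and by Kangro, Kangro and Vaarmann [5]. Ramm and Smirnova [7] analyse a continuous method with an approximate inverse.

The purpose of this paper is to simplify the proof of the convergence theorem of [6], retaining its hypotheses and constants. The framework of Taylor's formula, a source representation and induction is the classical one of [1, 6]. The idea of estimating the approximate inverse directly appears in [7], where the bounds come from a differential equation for that operator. Here the whole perturbation term is paired with a single vector and bounded by means of the identity

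$$\|(A^*A+\alpha I)z\|^2=\|A^*Az\|^2+2\alpha\|Az\|^2+\alpha^2\|z\|^2, \tag{1.2}$$

valid for every bounded linear operator $A$ and every $\alpha>0$. Both this identity and estimation by duality are standard. We use no result from the cited papers.

## 2 The Method and Convergence Theorems

Put $B(x)=F'(x)^*F'(x)$ and $M_k=B(x_k)+\alpha_kI$, and fix a test function $u_0\in H_1$. The method of [1] obtains $x_{k+1}$ by minimizing

$$\|F(x_k)+F'(x_k)(x-x_k)\|^2+\alpha_k\|x-u_0\|^2$$

over $x$, which amounts to solving a linear equation with the operator $M_k$. Its two-parameter approximate version is

$$x_{k+1}=x_k-\varepsilon_kD_k\left[F'(x_k)^*F(x_k)+\alpha_k(x_k-u_0)\right], \tag{2.1}$$

where the numbers $\varepsilon_k$ and the bounded linear operators $D_k$ satisfy

$$0<\varepsilon_k\le1,\qquad \|I-D_kM_k\|\le\mu_k\le\mu_0<1. \tag{2.2}$$

All conditions indexed by $k$ are imposed for $k\ge0$, which is how the proof in [6] uses them.

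Let $x^*$ solve (1.1), and let $\tau_0>0$ satisfy $\|x_0-x^*\|\le\tau_0$. Suppose that $F$ is twice Fréchet differentiable, with

$$\|F'(x)\|\le K_1,\qquad \|F''(x)\|\le K_2,\qquad K_1,K_2>0, \tag{2.3}$$

on a convex region containing $x^*$ and the iterates. The induction below shows that it suffices for this region to contain the ball $\|x-x^*\|\le\tau_0$. Suppose also that, for some $v\ne0$ and $C_0\ge0$,

$$x^*-u_0=B(x^*)v, \tag{2.4}$$

$$\|B(x^*)-B(x_k)\|\le C_0\|x^*-x_k\|. \tag{2.5}$$

With $\kappa=(K_1K_2\|v\|)^{1/2}$, the conditions on the parameters are

$$\mu_0\le\|v\|,\qquad 1-\varepsilon_k(1-\mu_k)\le\|v\|, \tag{2.6}$$

$$\|v\|+\varepsilon_0(1+\mu_0)\,c\le q<1,\qquad\text{where } c=2\kappa+C_0\|v\|, \tag{2.7}$$

$$\alpha_k=\frac12\left(\frac{K_1K_2}{\|v\|}\right)^{1/2}q^k\tau_0. \tag{2.8}$$

In [6], the number $q$ is taken equal to the left-hand side of (2.7).

**Theorem 1** (Kangro and Vaarmann [6]). *Under conditions (2.2)–(2.8), the iterates (2.1) converge to $x^*$, and*

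$$\|x_k-x^*\|\le q^k\tau_0,\qquad k=0,1,\dots$$

*Proof.* The estimate holds for $k=0$. Suppose that $e=x_k-x^*$ satisfies $\|e\|\le\tau=q^k\tau_0$. Write $A=F'(x_k)$ and $B=A^*A$, and omit the index $k$ from $\alpha_k$, $D_k$, $M_k$. By (2.1) and (2.4),

$$x_{k+1}-x^*=(I-\varepsilon_kDM)e-\varepsilon_kD\rho,\qquad \rho=A^*\big(F(x_k)-Ae\big)+\alpha B(x^*)v.$$

Taylor's formula at $x_k$ gives $\|F(x_k)-Ae\|\le\frac12K_2\tau^2$. By (2.8), we have $\frac12K_1K_2\tau=\kappa\alpha$ and $\alpha\|v\|=\frac12\kappa\tau$. Hence, using (2.5), for every $z\in H_1$,

$$
\begin{aligned}
|\langle\rho,z\rangle|&\le\tfrac12K_2\tau^2\|Az\|+\alpha\|v\|\big(\|Bz\|+C_0\tau\|z\|\big)\\
&=\tau\Big(\kappa\,\frac{\alpha}{K_1}\|Az\|+\frac\kappa2\,\|Bz\|+C_0\|v\|\,\alpha\|z\|\Big)\le c\,\tau\|Mz\|.
\end{aligned}\tag{2.9}
$$

The last step holds because $\|Az\|\le K_1\|z\|$ and, by (1.2), neither $\|Bz\|$ nor $\alpha\|z\|$ exceeds $\|Mz\|$.

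Take $z=D^*D\rho$. Since $\|MD^*\|=\|DM\|\le1+\mu_0$, we get $\|D\rho\|^2\le\gamma\tau\|D\rho\|$ with $\gamma=(1+\mu_0)c$. Also $\|I-\varepsilon_kDM\|\le1-\varepsilon_k+\varepsilon_k\mu_k$ by (2.2), so

$$\|x_{k+1}-x^*\|\le\big[1-\varepsilon_k(1-\mu_k-\gamma)\big]\tau.$$

Let $m=\min\{\varepsilon_k,\varepsilon_0\}$. Condition (2.6) at the indices $k$ and $0$, together with $\mu_k\le\mu_0$, gives $1-m(1-\mu_k)\le\|v\|$. Therefore

$$1-m(1-\mu_k-\gamma)\le\|v\|+\varepsilon_0\gamma\le q<1.$$

In particular $1-\mu_k-\gamma>0$, so replacing $m$ by $\varepsilon_k\ge m$ cannot increase the left-hand side. Thus $\|x_{k+1}-x^*\|\le q\tau$, which completes the induction. □

Using the middle term of (1.2) as well gives a stronger statement.

**Theorem 2.** *Assume (2.2)–(2.4), (2.6) and (2.8). The conclusion of Theorem 1 holds in each of the following cases:*

*(a) condition (2.5) holds, and the inequalities in (2.7) hold with $c=\kappa+C_0\|v\|$;*

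*(b) the inequalities in (2.7) hold with $c=2\kappa$, and (2.5) is not assumed.*

*Proof.* (a) Since $\|Bz\|\le K_1\|Az\|$ and $\|Az\|\le K_1\|z\|$, identity (1.2) gives

$$\Big(\|Bz\|+\frac{\alpha}{K_1}\|Az\|\Big)^2\le\|Bz\|^2+2\alpha\|Az\|^2+\alpha^2\|z\|^2=\|Mz\|^2.$$

So (2.9) holds with $c=\kappa+C_0\|v\|$, and the rest of the proof is unchanged.

(b) By (2.3) and the mean value inequality, (2.5) always holds with $C_0=2K_1K_2$, as is also observed in [7]. By (2.7) and (2.6),

$$2\varepsilon_0(1+\mu_0)\kappa<1-\|v\|\le\varepsilon_0(1-\mu_0),$$

so $\kappa<\frac12$. Hence $\kappa+C_0\|v\|=\kappa+2\kappa^2\le2\kappa$, and (a) applies with the same $q$. □

## 3 Concluding Remarks

The proof in [6] splits $\varepsilon_kD_k$ into three terms around $M_k^{-1}$ and reinserts $M_kM_k^{-1}$ in the error formula. It then applies a resolvent identity and a resolvent bound, and balances the resulting terms through auxiliary sequences. Above, this work is done by the single estimate (2.9), and even the invertibility of $M_k$ is not used. Variational analyses such as [4] also dispense with inverses, but they rely on $x_{k+1}$ being a minimizer, which is not available for (2.1).

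The last step in [6] uses the inequality $\varepsilon_k\le\varepsilon_0$, which is not among the stated hypotheses. The argument with $m$ shows that it is unnecessary, so the relaxation parameters may increase.

We know of no simpler proof of Theorem 1. Our line-by-line comparison is with [6]; we have not examined the proofs of the related results in [5, 8]. As in [6], the results are local and concern exact data, and the choice (2.8) requires knowledge of $\|v\|$.

## References

[1] A. B. Bakushinskii. The problem of the convergence of the iteratively regularized Gauss-Newton method. *Comput. Math. Math. Phys.*, **32**(9):1353–1359, 1992.

[2] B. Blaschke, A. Neubauer and O. Scherzer. On convergence rates for the iteratively regularized Gauss-Newton method. *IMA J. Numer. Anal.*, **17**:421–436, 1997.

[3] Q. Jin. A convergence analysis of the iteratively regularized Gauss-Newton method under the Lipschitz condition. *Inverse Problems*, **24**:045002, 2008.

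[4] Q. Jin and M. Zhong. On the iteratively regularized Gauss-Newton method in Banach spaces with applications to parameter identification problems. arXiv:1306.2191, 2013.

[5] I. Kangro, R. Kangro and O. Vaarmann. Some approximate Gauss-Newton-type methods for nonlinear ill-posed problems. *Proc. Estonian Acad. Sci.*, **62**(4):227–237, 2013.

[6] I. Kangro and O. Vaarmann. Some iterative regularized methods for highly nonlinear least squares problems. *Math. Model. Anal.*, **14**(2):179–186, 2009.

[7] A. G. Ramm and A. B. Smirnova. Continuous regularized Gauss-Newton-type algorithm for nonlinear ill-posed equations with simultaneous updates of inverse derivative. arXiv:math-ph/0103042, 2001.

[8] O. Vaarmann. Some approximate methods for solving nonlinear ill-posed problems. *Proc. Estonian Acad. Sci. Phys. Math.*, **48**(2):146–151, 1999.
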